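\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Bergsma Dassios sign-covariance from two quadrant counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Heller} proved that the sign-covariance of \cite{Bergsma} can be computed in $O(n^2)$ time for any sample of size $n$, with or without ties. This note gives a short proof that starts from the definition. It rests on one formula in two quadrant counts, in which ties need no correction, and it uses $O(n)$ memory. With a binary tree the same formula can be evaluated in $O(n\log n)$ time.
\end{abstract}

\section{Introduction}
Rank tests of independence are often defined by a sum over small subsets of a sample $(x_i,y_i)_{i=1}^n$, and they become practical once that sum is rewritten in terms of the numbers of points in quadrants. The test of \cite{Hoeffding} is the classical example. We consider the statistic of \cite{Bergsma}, which for $n\geq 4$ and in its unbiased form is
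\begin{equation}\label{eq:def}
t^*=\frac{(n-4)!}{n!}\,S,\qquad
S=\sum_{i,j,k,l\ \mathrm{distinct}} a(x_i,x_j,x_k,x_l)\,a(y_i,y_j,y_k,y_l),
\end{equation}
where
\begin{equation}\label{eq:a}
a(z_1,z_2,z_3,z_4)=\operatorname{sign}\bigl(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|\bigr).
\end{equation}

\cite{Weihs} computed $t^*$ in $O(n^2\log n)$ time, and \cite{Heller} lowered this to $O(n^2)$, with $O(n^2)$ memory. Both rely on a case analysis that expresses $S$ through the numbers of concordant and discordant quadruples, and both enumerate quadruples by their two rightmost points. With ties, the discordant count then involves five regions, eight products, a binomial coefficient and a correction sum, which needs a second pass or a second table. \cite{EZL} and \cite{EZ} reached $O(n\log n)$ for samples without ties, using identities that are checked by expansion into permutation patterns. More recently, \citet[Theorem 1]{GH} and \citet[equation 25]{BD26} expressed the population coefficient of a finite table by inclusion--exclusion over four families of squared determinants. For the empirical distribution this gives a formula with $O(n^2)$ terms for the variant of \eqref{eq:def} in which indices may repeat.

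In this note we reprove the theorem of \cite{Heller}: \emph{for every sample, ties allowed, $t^*$ can be computed in $O(n^2)$ time.} As usual, comparisons and arithmetic on $O(\log n)$-bit integers have unit cost. The idea is to fix a different pair of points. A quadruple contributes only if it splits into a left and a right pair, and also into a lower and an upper pair. We fix the first point of the right pair together with its partner in the \emph{lower--upper} split. The other two points then never have to be compared with each other. For concordant quadruples this is the count of \cite{Weihs}. The new step is the discordant count, which becomes a single product.

\section{The algorithms}
Write $I(p,q<r,s)$ for the indicator of $\max(p,q)<\min(r,s)$. We use the following form of the kernel, due to \cite{Bergsma}:
\begin{equation}\label{eq:ind}
\begin{aligned}
a(z_1,z_2,z_3,z_4)={}&I(z_1,z_3<z_2,z_4)+I(z_2,z_4<z_1,z_3)\\
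&-I(z_1,z_2<z_3,z_4)-I(z_3,z_4<z_1,z_2).
\end{aligned}
\end{equation}
To prove it, note that both sides change sign under each of the swaps $z_1\leftrightarrow z_4$ and $z_2\leftrightarrow z_3$. We may therefore assume $z_1\leq z_4$ and $z_3\leq z_2$, and then the last three indicators vanish. The function $t\mapsto|t-z_3|-|t-z_2|$ has slope $2$ on $[z_3,z_2]$ and slope $0$ elsewhere. The argument of the sign in \eqref{eq:a} is its increase from $z_1$ to $z_4$, which is twice the length of $[z_1,z_4]\cap[z_3,z_2]$. This length is positive exactly when the first indicator equals $1$.

From now on the sample is sorted so that $x_1\leq\dots\leq x_n$, with equal values in any order.
\begin{definition}
The \textbf{left} and \textbf{right} points of $k$ are $\cL_k=\{i: x_i<x_k\}$ and $\cR_k=\{l: l>k\}$. The two \textbf{quadrant counts} of a pair $k,m$ are
\begin{align*}
L_{km}&=|\{j\in\cL_k:\ y_j>\max(y_k,y_m)\}|,\\
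R_{km}&=|\{l\in\cR_k:\ y_l>\max(y_k,y_m)\}|.
\end{align*}
\end{definition}

\subsection{The algorithm in $O(n^2)$ time}
We claim that $S=8\,\bigl(T(y)+T(-y)\bigr)$, where
\begin{equation}\label{eq:T}
T(y)=\sum_{k=1}^n\Bigl(\,\sum_{l\in\cR_k}L_{kl}(L_{kl}-1)-\sum_{i\in\cL_k}L_{ki}R_{ki}\Bigr)
\end{equation}
and $T(-y)$ is the same expression for the sample $(x_i,-y_i)_{i=1}^n$.

We begin with a standard symmetrization \citep{Bergsma,WDM}. Expand the $x$-factor in \eqref{eq:def} by \eqref{eq:ind}. The $y$-factor changes sign under each of the renamings $i\leftrightarrow l$ and $j\leftrightarrow k$, so the four signed sums are equal, and
\[
S=-4\sum_{i,j,k,l\ \mathrm{distinct}} I(x_i,x_j<x_k,x_l)\,a(y_i,y_j,y_k,y_l).
\]
This summand is unchanged by $(i,j,k,l)\mapsto(j,i,l,k)$, so we may keep the terms with $k<l$ and double them. In these terms $x_k\leq x_l$, and the indicator says only that $i,j\in\cL_k$. Since $\cL_k$, $\{k\}$ and $\cR_k$ are disjoint,
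\[
S=8\sum_{k=1}^n\ \sum_{\substack{i,j\in\cL_k\\ i\neq j}}\ \sum_{l\in\cR_k}\bigl(-a(y_i,y_j,y_k,y_l)\bigr).
\]
By \eqref{eq:ind}, the summand is
\begin{equation}\label{eq:two}
I(y_k,y_l<y_i,y_j)-I(y_k,y_i<y_j,y_l)
\end{equation}
plus the same expression with $-y$ in place of $y$. We sum each indicator in \eqref{eq:two} by fixing its lower pair.
\begin{enumerate}
\item Given $k$ and $l$, the first indicator asks for two different left points $i,j$ above $\max(y_k,y_l)$. There are $L_{kl}(L_{kl}-1)$ choices.
\item Given $k$ and $i$, the second asks for a left point $j$ and a right point $l$ above $\max(y_k,y_i)$. The condition $j\neq i$ is then automatic, so there are $L_{ki}R_{ki}$ choices.
\end{enumerate}
Hence \eqref{eq:two} sums to $T(y)$, which proves the claim.

To evaluate \eqref{eq:T}, sort the $y$-values and replace them by ranks in $\{1,\dots,n\}$, giving equal ranks to equal values. For each $k$, tally the left points and the right points by rank in two arrays of length $n$, and take running sums from the top. Every $L_{km}$ and $R_{km}$ is now one lookup, so the $k$th term of \eqref{eq:T} costs $O(n)$. The arrays are reused for the next $k$. Running this for $y$ and for $-y$ gives $t^*$ in $O(n^2)$ time and $O(n)$ memory, and the theorem is proved. \qed

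\subsection{The algorithm in $O(n\log n)$ time}
This subsection is not needed for the theorem. It shows that \eqref{eq:T} gives a better bound if we update the counts as $k$ grows. We keep counting polynomials in a balanced tree, a device that \cite{BFP} used for the quartet distance between evolutionary trees.

The $y$-values are again ranks. Fix $k$, and let $f_m(\alpha,\beta)$ be $\alpha(\alpha-1)$ if $m\in\cR_k$, $-\alpha\beta$ if $m\in\cL_k$, and $0$ otherwise. The $k$th term of \eqref{eq:T} is then $\sum_m f_m(L_{km},R_{km})$. For an interval $V$ of ranks, let $L(V)$ and $R(V)$ be the numbers of left and right points with rank in $V$, and put
\[
P_V(\alpha,\beta)=\sum_{m:\,y_m\in V}f_m\bigl(\alpha+L(V\cap(y_m,n]),\ \beta+R(V\cap(y_m,n])\bigr).
\]
Call $(L(V),R(V),P_V)$ the summary of $V$. It has constant size, because $P_V$ has degree at most two. If $V$ is a single rank, then $P_V=R(V)\,\alpha(\alpha-1)-L(V)\,\alpha\beta$. If $V$ lies immediately below an interval $W$, then the counts add and
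\begin{equation}\label{eq:merge}
P_{V\cup W}(\alpha,\beta)=P_V\bigl(\alpha+L(W),\ \beta+R(W)\bigr)+P_W(\alpha,\beta),
\end{equation}
so adjacent summaries can be merged in $O(1)$ time. For $V=[1,y_k]$ and $W=(y_k,n]$, the $k$th term of \eqref{eq:T} equals
\begin{equation}\label{eq:query}
R(V)\,L(W)\,(L(W)-1)-L(V)\,L(W)\,R(W)+P_W(0,0).
\end{equation}
Indeed, every $m$ with $y_m\in V$ has $L_{km}=L(W)$ and $R_{km}=R(W)$, and the remaining $m$ contribute $P_W(0,0)$.

Take a balanced binary tree with leaves $1,\dots,n$, and store at each node the summary of the interval below it. For $k=1$ the tree is built in $O(n)$ time and memory. As $k$ grows, each point leaves $\cR_k$ at most once and enters $\cL_k$ at most once, in both cases in order of index. Each of these at most $2n$ events changes one leaf, whose $O(\log n)$ ancestors we recompute by \eqref{eq:merge}. For each $k$, the intervals in \eqref{eq:query} are disjoint unions of $O(\log n)$ stored intervals, so their summaries take $O(\log n)$ merges. Thus $T(y)$, $T(-y)$ and $t^*$ are obtained in $O(n\log n)$ time and $O(n)$ memory. All integers that occur are $O(n^4)$. \qed

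\section{Conclusion}
Once the fixed pair is chosen according to the split in $y$, the sign-covariance reduces to the sum \eqref{eq:T}, whether or not there are ties. Running sums then give the quadratic bound of \cite{Heller} with linear memory. A binary tree extends to tied data the $O(n\log n)$ bound that \cite{EZL} proved for permutations.

\end{document}
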